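# EXACT ERROR ASYMPTOTICS AND EFFICIENT HISTOGRAM ESTIMATION OF THE SHAPE OF THE CONCENTRATION FUNCTION WHEN BOTH COMPONENTS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mixture of two distinct, unknown, and otherwise arbitrary distributions whose concentration is a nonconstant Hölder function of order $\beta\in(0,1]$. We find the almost sure asymptotics of the error of Pohyl'ko's histogram estimator of the shape of this function, assuming that its weight measure separates the components. With a suitable number of bins the rate is $N^{-\beta/(2\beta+1)}$, which doubles the known exponent. We then construct a histogram estimator that uses neither the components nor the smoothness and attains the exact local minimax constant for the squared $L_2$ loss. This holds at every shape whose Hölder constant is smaller than that of the class. The minimax constant is the same as for known components. It is expressed through the Fisher information and a factor given by a variational formula.

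*Key words and phrases.* Mixtures with varying concentrations, shape of the concentration function, adaptive estimation, exact minimax constant.

## 1. INTRODUCTION

When the composition of a population changes while it is being sampled, the data are described by a mixture with varying concentrations. For two components and independent observations the model is

$$(1)\qquad \mathsf P\{\xi_j\in A\}=w(t_j)G(A)+(1-w(t_j))H(A),\qquad t_j=j/N,\quad j=1,\dots,N.$$

If $G$ and $H$ are unknown, the data in general determine $w$ only up to an affine transformation. One therefore estimates its *shape* $u$, that is, $w$ centered and normalized in $L_2[0,1]$, up to sign.

Projection estimators of the shape are due to Maiboroda [7], who used the trigonometric basis. Pohyl'ko [10, Theorem 2.1] studied the histogram basis with $N^\alpha$ bins, $0<\alpha<1/2$. For a Hölder shape of order $\beta\le1$, that theorem bounds the error almost surely by

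$$O\big((\ln N)^{1/4}N^{\alpha/2-1/4}+N^{-\alpha\beta}\big).$$

The best $\alpha$ gives $N^{-\beta/(4\beta+2)}$ up to a logarithm. We know of no better published bound for arbitrary unknown components.

Other work uses information about the components. The wavelet estimators of [8] rely on known, distinct means. In [2] one component is known. Efromovich [3] extended Pinsker's exact minimax constant [9] to regression with a known likelihood, which includes mixtures with known components. His constant involves the Fisher information and concerns Sobolev classes.

We keep the classes and the losses of [10]. Theorem 2.1 gives an asymptotic formula for the error of the estimator of [10] and, as a consequence, the rate $N^{-\beta/(2\beta+1)}$. Theorem 2.2 shows that a new estimator has this rate for all $G\ne H$ without knowledge of $\beta$, and bounds its constant. Theorem 2.3 shows that, at shapes lying strictly inside the Hölder class, this constant is locally minimax even among estimators that know $G$ and $H$. No densities or moments are assumed, and $w$ may take the values 0 and 1. The constant of the estimator of [10] can be larger by an arbitrary factor (Section 3).

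The main step is Lemma 2.3. It turns the unlabeled sample into regression data with asymptotically the least possible variance. Up to a negligible term, the calibration error is a single affine transformation, common to all $t$, and so it does not affect the shape.

Estimating a score from a small subsample is an idea from adaptive estimation [1], and selection by a validation sample is standard [11]. Exact constants for Hölder classes were obtained by rescaling to a Gaussian problem in [6], for the uniform norm. Lemma 2.5 is a familiar type of consequence of the identity of [5].

## 2. STATEMENT OF THE PROBLEM AND CONSTRUCTION OF THE ESTIMATORS

For each $N$, let $\xi_j=\xi_j^N\in\mathbb R^d$ be independent and satisfy (1). The dependence between samples with different $N$ is arbitrary. Throughout, $G\neq H$ are fixed and $w:[0,1]\to[0,1]$ is continuous and nonconstant. A measure and its distribution function are denoted by the same letter.

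Put $\mathcal S(f)=(f-\int f)/\|f-\int f\|_2$, $u=\mathcal S(w)$, and $a=\|w-\int w\|_2^{-1}$. The law of an observation at time $t$ is

$$(2)\qquad F_t=G_1+u(t)G_2,\qquad G_1=\int_0^1F_t\,dt,\quad G_2=(G-H)/a.$$

For $0<\beta\le1$, let $\Sigma(\beta,L)$ be the class of functions with $|f(t)-f(t')|\le L|t-t'|^\beta$, and let $\gamma=2\beta/(2\beta+1)$. We write $\langle f,g\rangle_N=N^{-1}\sum_jf(t_j)g(t_j)$, denote the corresponding norm by $\|\cdot\|_N$, and put

$$D_2(f,u)=\min_{\sigma=\pm1}\|\sigma f-u\|_2,\qquad D_N(f,u)=\min_{\sigma=\pm1}\|\sigma f-u\|_N .$$

Let $K$ be the least power of two with $K\ge\max(4,\ln N)$.

**The projection estimator.** Let $U_l$ consist of the functions that are constant on each bin $((k-1)/l,k/l]$, and let $W_l=\{f\in U_l:\langle f,1\rangle_N=0\}$. Fix a probability measure $\pi$ on $\mathbb R^d$. The estimator $u_N^*$ of [10] maximizes

$$\int\Big(\frac1N\sum_jf(t_j)\mathbb 1\{\xi_j<x\}\Big)^2\pi(dx)$$

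over $f\in W_l$ with $\|f\|_N=1$. If $C_\pi=\int G_2^2\,d\pi>0$, put

$$\psi_\pi(y)=C_\pi^{-1}\int\mathbb 1\{y<x\}G_2(x)\,\pi(dx),\qquad V_\pi(t)=\operatorname{Var}_{F_t}\psi_\pi .$$

**The new estimator.** Fix nested Borel partitions $\mathcal A_k$ of $\mathbb R^d$ into $k$ cells that together generate the Borel $\sigma$-field. Write $\mathcal A_K=\{A_1,\dots,A_K\}$ and $I_m=((m-1)/K,m/K]$. Call $j$ a *pilot* index if $j\equiv0\pmod K$, a *validation* index if $j\equiv1\pmod K$, and a *training* index otherwise.

*Step 1.* Let $\hat p_{mi}$ be the relative frequency of $A_i$ among the pilot observations with $t_j\in I_m$, and let $\hat p_i=K^{-1}\sum_m\hat p_{mi}$. Take the longest of the $K$ vectors $(\hat p_{mi}-\hat p_i)_{m\le K}$ and rescale it to a vector $\chi$ with $K^{-1}\sum_m\chi_m^2=1$. Define

$$\hat d_i=\frac1K\sum_m\chi_m\hat p_{mi},\qquad q_{mi}=\hat p_{mi}+\frac{|\hat d_i|}{\ln K}+\frac1{K^2},\qquad J_m=\sum_i\frac{\hat d_i^2}{q_{mi}},$$

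$$\psi_m(x)=\frac1{J_m}\sum_i\frac{\hat d_i}{q_{mi}}\big(\mathbb 1\{x\in A_i\}-\hat p_i\big).$$

For a nonpilot index $j$ with $t_j\in I_m$, put $Y_j=\psi_m(\xi_j)$.

*Step 2.* Let $C_c^n$ be the space of continuous compactly supported maps $\mathbb R^n\to\mathbb R^n$ with the uniform norm. Fix a sequence $\phi_k\in C_c^{n_k}$ that contains a dense subset of every $C_c^n$, with $n_1=1$ and $\phi_1=0$. For $y\in\mathbb R^n$ with coordinate mean $\bar y$, put

$$\Psi_{\phi,z}(y)=\bar y\mathbf 1+z\,\phi\big((y-\bar y\mathbf 1)/z\big).$$

Each pair $(k,l)$ with $k\le K$ and $ln_k\le N/K^2$ defines a *candidate* on $I_m$ as follows. Divide $I_m$ into $l$ equal blocks and each block into $n_k$ equal bins. In each block, form the vector $y$ of bin averages of the training variables $Y_j$. The values of the candidate on these bins are the coordinates of $\Psi_{\phi_k,z}(y)$, where $z=\sqrt{Kl/N}$. For $k=1$ this is an ordinary histogram.

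*Step 3.* Put $\mathcal Y(t)=Y_j$, where $t_j$ is the validation point nearest to $t$. On each $I_m$, let $\hat f$ be the candidate closest to $\mathcal Y$ in $L_2(I_m)$. The estimator is

$$\hat u_N=\mathcal S(\hat f).$$

Ties are broken in a fixed way, and $\hat u_N=0$ if some step is undefined. The construction does not involve $G$, $H$, $\beta$, or $L$.

**The constant.** Let $p_\theta$ be the density of $P_\theta=\theta G+(1-\theta)H$ with respect to $\nu=G+H$. With the convention $1/\infty=0$, the inverse Fisher information is

$$v(\theta)=\Big(\int\frac{(p_1-p_0)^2}{p_\theta}\,d\nu\Big)^{-1},\qquad\text{and we put}\quad V(t)=a^2v(w(t)).$$

Consider also the white noise model $dX=f\,dx+dW$ on $[0,T]$. Let $\Sigma_T$ be the set of functions on $[0,T]$ with zero integral and $\beta$-Hölder constant at most 1, and let $\Delta f=f(T)-f(0)$. Define

$$R(T,\lambda)=\inf_{\tilde f}\sup_{f\in\Sigma_T}\big\{\mathsf E_f\|\tilde f-f\|^2_{L_2[0,T]}-\lambda\Delta f\big\},\qquad c_\beta(s)=\inf_{T>0,\ \lambda}\Big\{\frac{1+R(T,\lambda)}T+\lambda s\Big\}.$$

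If $\beta=1$, then $s\in[-1,1]$ and $\lambda\in\mathbb R$. *If $\beta<1$, we always take $s=\lambda=0$.* For $u\in\Sigma(\beta,L)$, put

$$(3)\qquad \mathcal C(w)=L^{2-2\gamma}\int_0^1c_\beta(s(t))\,V(t)^\gamma\,dt,\qquad s(t)=\begin{cases}u'(t)/L,&\beta=1,\\0,&\beta<1.\end{cases}$$

We shall see that $0\le c_\beta\le1$.

**Theorem 2.1.** *Let $u\in\Sigma(\beta,L)$, $C_\pi>0$, and $N^\delta\le l\le N^{1-\delta}$ for some $\delta>0$. Put $b_l=\min_{f\in U_l}\|u-f\|_2$. Then, for $D=D_2$ and for $D=D_N$, almost surely*

$$(4)\qquad D(u_N^*,u)=(1+o(1))\Big(b_l^2+\frac lN\int_0^1V_\pi(t)\,dt\Big)^{1/2}+O\big((\ln N/N)^\beta\big).$$

*In particular, if $l\asymp N^\alpha$ with $0<\alpha<1$, the error is $O(N^{(\alpha-1)/2}+N^{-\alpha\beta})$. For $\alpha=1/(2\beta+1)$ it is $O(N^{-\beta/(2\beta+1)})$.*

The last term of (4) is negligible if $\beta\ge1/2$, or if $l$ is at least of order $N^{1/(2\beta+1)}$.

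**Theorem 2.2.** *Let $G\ne H$, $0<\beta\le1$, and $u\in\Sigma(\beta,L)$. Then, for $D=D_2$ and for $D=D_N$,*

$$\limsup_{N\to\infty}N^\gamma D^2(\hat u_N,u)\le\mathcal C(w)\qquad\text{almost surely.}$$

**Theorem 2.3.** *Let $G\ne H$, $0<\beta\le1$, and $\mathcal S(w_0)\in\Sigma(\beta,L_0)$ for some $L_0<L$. Let $\mathcal W_r$ be the set of concentration functions $w$ with $\|w-w_0\|_\infty\le r$ and $\mathcal S(w)\in\Sigma(\beta,L)$. Then $0<\mathcal C(w_0)<\infty$ and*

$$\lim_{r\to0}\liminf_{N\to\infty}\ \inf_{\tilde u}\sup_{w\in\mathcal W_r}N^\gamma\mathsf E_wD_2^2(\tilde u,u)=\lim_{r\to0}\limsup_{N\to\infty}\sup_{w\in\mathcal W_r}N^\gamma\mathsf E_wD_2^2(\hat u_N,u)=\mathcal C(w_0).$$

*The infimum is over all estimators, including those that use $G,H,\beta,L$, and $w_0$.*

The proofs rest on six lemmas. We also use two standard facts. First, a finite infimum of affine functions on a compact interval is concave and upper semicontinuous, and hence continuous. Second, if $\zeta_1,\dots,\zeta_n$ are independent and their moments of each order are uniformly bounded, then Rosenthal's inequality gives, for all $\varepsilon>0$ and $p\geq2$,

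$$(5)\qquad \mathsf P\Big\{\Big|\sum_k(\zeta_k-\mathsf E\zeta_k)\Big|>\varepsilon n\Big\}=O(n^{-p/2}).$$

**Lemma 2.1.** (a) *If $u\in\Sigma(\beta,L)$ and $f$ is a step function with steps of length at least $K/N$, then*

$$\big|\|f-u\|_N-\|f-u\|_2\big|\le\|f-u\|_2/K+3L(2K/N)^\beta.$$

(b) *The Hölder constant of a piecewise linear interpolant does not exceed that of its values at the nodes.*

*Proof.* (a) Subdivide the steps into intervals with lengths in $[K/N,2K/N]$. Replace $u$ by a function $u^\circ$ that is constant on them, with uniform error at most $L(2K/N)^\beta$. Each such interval $I$ contains between $N|I|(1-1/K)$ and $N|I|(1+1/K)$ design points. So the two norms of $f-u^\circ$ differ by at most $\|f-u^\circ\|_2/K$, and the claim follows.

(b) Let $f$ be the interpolant and $L$ the constant at the nodes. The claim is clear within one cell. On a product of two different cells, the functions $\pm(f(y)-f(x))-L|y-x|^\beta$ are convex, and hence are maximal at a corner. $\square$

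**Lemma 2.2.** *We have*

$$(6)\qquad v(\theta)=\inf\Big\{\int\varphi^2dP_\theta:\ \varphi\text{ bounded},\ \int\varphi\,d(G-H)=1\Big\},$$

*and the second moment may be replaced by the variance. The function $v$ is continuous on $[0,1]$, and $v(\theta)\ge\theta(1-\theta)$. For each $\varepsilon>0$ there is a finite set of admissible functions $\varphi$, constant on the cells of some $\mathcal A_k$, over which the minimum in (6) is at most $v(\theta)+\varepsilon$ for all $\theta$.*

*Proof.* By the Cauchy–Schwarz inequality, the infimum is at least $v(\theta)$. For the converse, take $\varphi$ proportional to $(p_1-p_0)/(p_\theta+\varepsilon)$. Its second moment is at most $(\int(p_1-p_0)^2/(p_\theta+\varepsilon)\,d\nu)^{-1}$, which tends to $v(\theta)$ as $\varepsilon\to0$.

Adding a constant to $\varphi$ preserves the constraint, so the variance may be used. The variance between the components alone equals $\theta(1-\theta)$. Continuity holds because (6) is an infimum of affine functions. The last assertion follows from continuity, the compactness of $[0,1]$, and the density in $L_2(\nu)$ of the functions constant on the cells of some $\mathcal A_k$. $\square$

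Since $\int\psi_\pi\,dG_2=1$, the lemma gives $V_\pi\ge V$. It also gives $\int V>0$.

**Lemma 2.3.** *Let $w$ depend on $N$ and converge uniformly to a nonconstant $w_0$, with $u=\mathcal S(w)\in\Sigma(\beta,L)$. Let $V_0$ be the function $V$ for $w_0$. There are an event $\Omega_N$ with $\mathsf P(\Omega_N^c)\le2K^2e^{-K^2}$, a number $\bar u$, and a random variable $\kappa$ with the following properties. Both $\Omega_N$ and $\kappa$ are determined by the pilot sample. On $\Omega_N$ we have $|\kappa|=1+o(1)$. Conditionally on a pilot sample in $\Omega_N$, the $Y_j$ are independent and, for large $N$,*

$$|Y_j|\le K,\qquad|\mathsf EY_j-u^\dagger(t_j)|\le K^4/\sqrt N,\qquad\operatorname{Var}Y_j=V_0(t_j)+o(1),$$

*where $u^\dagger=(u-\bar u)/\kappa$. The terms $o(1)$ are uniform in $j$ and on $\Omega_N$.*

*Proof.* Put $d_i=G_2(A_i)$ and $\eta=K^2/\sqrt N$. Let $u_m$ be the average of $u$ over the pilot points in $I_m$, and let $\bar u=K^{-1}\sum_m u_m$. Define

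$$\Omega_N=\{|\hat p_{mi}-G_1(A_i)-u_md_i|\le\eta\ \text{ for all }m,i\}.$$

For large $N$, each $I_m$ contains at least $N/(2K^2)$ pilot points, so Hoeffding's inequality gives the stated probability. From now on we work on $\Omega_N$.

*Calibration.* We have $\hat p_{mi}-\hat p_i=(u_m-\bar u)d_i+O(\eta)$ and $K^{-1}\sum_m(u_m-\bar u)^2\to1$. The measures $G$ and $H$ differ on a cell of some fixed partition $\mathcal A_k$, so $\max_i|d_i|\ge c/K$ with $c>0$. Since $K\eta\to0$, it follows that $\chi_m=\pm(u_m-\bar u)+o(1)$, with one sign for all $m$.

Put $\kappa=K^{-1}\sum_m\chi_mu_m$. Then $|\kappa|\to1$. Since $\sum_m\chi_m=0$ and $K^{-1}\sum_m|\chi_m|\le1$,

$$(7)\qquad|\hat d_i-\kappa d_i|\le\eta\quad\text{for all }i.$$

*Information.* Let $t\in I_m$. For large $N$,

$$|F_t(A_i)-\hat p_{mi}|\le\eta+LK^{-\beta}|d_i|\le2\eta+2LK^{-\beta}|\hat d_i|.$$

Also $\sum_i|\hat d_i|=O(1)$ by (7). Hence

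$$(8)\qquad q_{mi}\ge F_t(A_i),\qquad\sum_i\big(q_{mi}-F_t(A_i)\big)=o(1).$$

Let $\varphi$ belong to the finite set of Lemma 2.2, and let $\varphi_i$ be its value on $A_i$. By (7), (8), and the Cauchy–Schwarz inequality,

$$a^{-2}+o(1)=\Big(\sum_i\varphi_i\hat d_i\Big)^2\le J_m\sum_i\varphi_i^2q_{mi}=J_m\Big(\int\varphi^2dF_t+o(1)\Big).$$

Since $\varepsilon$ in Lemma 2.2 is arbitrary and $V\to V_0$ uniformly, we get $1/J_m\le V_0(t)+o(1)$ uniformly. As $|\hat d_i|/q_{mi}\le\ln K$, we also get $|\psi_m|\le2\ln K/J_m\le K$.

*Mean.* By (7),

$$F_t(A_i)-\hat p_i=(u(t)-\bar u)d_i+O(\eta)=u^\dagger(t)\hat d_i+O(\eta).$$

Therefore $\int\psi_m\,dF_t=u^\dagger(t)+O(\eta K\ln K)$.

*Variance.* By (8),

$$\operatorname{Var}_{F_t}\psi_m\le J_m^{-2}\sum_i\hat d_i^2F_t(A_i)/q_{mi}^2\le1/J_m\le V_0(t)+o(1).$$

On the other hand, $\int\psi_m\,dG_2=1/\kappa+o(1)$ by (7). Hence (6) gives $\operatorname{Var}_{F_t}\psi_m\ge V_0(t)-o(1)$. $\square$

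The next three lemmas concern the white noise model. All random functions in them take finitely many values. We write $\mathcal B(f)$ for the Bayes risk of estimating such an $f$ under the squared $L_2$ loss, when $f$ is observed in white noise on its interval of definition. We write $\mathcal B(f\mid Z)$ for the Bayes risk when $Z$ is observed as well.

**Lemma 2.4.** (a) *We have $0<c_\beta(s)\le1$ for $|s|<1$. The function $c_1$ is even, concave, and continuous on $[-1,1]$, and $c_1(\pm1)=0$.*

(b) *For all $T$ and $|s|<1$ there is a random $f\in\Sigma_T$ with $\mathcal B(f)\ge Tc_\beta(s)-2$ and, if $\beta=1$, with $\mathsf E\Delta f=sT$.*

(c) *For each $\varepsilon>0$ there is a finite list of triples $(T,\lambda,\phi)$, with $\phi$ in some $C_c^n$, such that for every $s$ one of them satisfies*

$$(9)\qquad\mathsf E_f\|\Psi_{\phi,1}(y)-f\|^2\le T(c_\beta(s)+\varepsilon)+\lambda(\Delta f-sT)\quad\text{for all }f\in\Sigma_T.$$

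*Here $y$ is the vector of averages of $dX$ over $n$ equal bins of $[0,T]$, and vectors are identified with step functions.*

*Proof.* (a) For $f\in\Sigma_T$,

$$\|f\|^2=\frac1{2T}\iint(f(x)-f(x'))^2\,dx\,dx'\le\frac{T^{2\beta+1}}{(2\beta+1)(2\beta+2)}.$$

For $T=2$ this is at most 1, since $4^\beta\le1+3\beta$. The choice $\tilde f=0$, $\lambda=0$ gives $c_\beta\le1$.

For positivity, add to $s(x-T/2)$ the functions $\pm(1-|s|)(2\pi)^{-1}\sin2\pi x$, with independent random signs, on the first $\lfloor T\rfloor$ unit intervals. This prior shows that $R(T,\lambda)+\lambda sT\ge c\lfloor T\rfloor$, where $c=c(s)>0$ for $|s|<1$ and $c(\pm1)=0$. Hence $c_\beta(s)\ge\min(1,c)$.

The function $c_1$ is a finite infimum of affine functions, and it is even by symmetry. Finally, let $\beta=1$. The function $x-T/2-f(x)$ is nondecreasing, has zero integral, and increases in total by $T-\Delta f\le2T$. Its squared norm is therefore at most $2T^2(T-\Delta f)$. Thus $R(T,-2T^2)\le2T^3$, and $c_1(1)\le1/T$ for all $T$.

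(b) By projection, we may restrict attention to estimators with values in the compact convex set $\Sigma_T$. They form a weakly compact convex subset of $L_2(\mathsf P_0;L_2[0,T])$. Each risk is convex and continuous on this set, and hence weakly lower semicontinuous. The minimax theorem [4] gives

$$R(T,\lambda)=\sup_f\{\mathcal B(f)-\lambda\mathsf E\Delta f\},$$

where the supremum is over random $f\in\Sigma_T$. This settles the case $\beta<1$.

For $\beta=1$, the function $b(x)=\sup\{\mathcal B(f):\mathsf E\Delta f=x\}$ is finite and concave on $[-T,T]$. If $\lambda$ is a supergradient of $b$ at $sT$, then $b(sT)=R(T,\lambda)+\lambda sT\ge Tc_1(s)-1$.

(c) By continuity and compactness, finitely many pairs $(T,\lambda)$ attain the infimum defining $c_\beta(s)$ to within $\varepsilon/2$ for all $s$. For each pair, take a nearly optimal $\tilde f$ with values in $\Sigma_T$.

The variable $X(T)$ is independent of the bridge $X(x)-xX(T)/T$, and its law does not depend on $f\in\Sigma_T$. Averaging over it, we may assume that $\tilde f$ depends on the bridge only. For $n=2,4,8,\dots$, the vectors $y-\bar y\mathbf 1$ generate increasing $\sigma$-fields, whose union generates that of the bridge. So $\tilde f$ can be approximated in $L_4(\mathsf P_0;L_2[0,T])$ by step functions $\phi(y-\bar y\mathbf 1)$ with $\phi\in C_c^n$.

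The likelihood ratios $d\mathsf P_f/d\mathsf P_0$, $f\in\Sigma_T$, are bounded in $L_2(\mathsf P_0)$. Hence the risks converge uniformly on $\Sigma_T$. Adding the independent centered term $\bar y\mathbf 1$ increases the risk by exactly 1. This proves (9). $\square$

**Lemma 2.5.** *Let $f$ be a random function on $[0,T]$, let $Z$ be a function of $f$ with at most $M$ values, and let $0<\tau<1$. Let $g$ be a function on a larger interval, determined by $f$, such that $g=\tau(f-f_Z)$ on $[0,T]$, where $f_Z$ is determined by $Z$. Suppose that the integral of $g^2$ outside $[0,T]$ is at most $\mathcal E$. Then*

$$\mathcal B(g)\ge\mathcal B(g\mid Z)\ge\tau^2\Big(\mathcal B(f)-\frac{2\ln M+\mathcal E}{1-\tau^2}\Big).$$

*Proof.* Let $Z'$ consist of $Z$ and the noisy observation of $g$ outside $[0,T]$. Its mutual information with $f$ satisfies $I(f;Z')\le\ln M+\mathcal E/2$.

Let $dX_\rho=\sqrt\rho f\,dx+dW$ on $[0,T]$. Let $e(\rho)$ and $e'(\rho)$ be the least mean square errors of estimating $f$ from $X_\rho$ and from $(X_\rho,Z')$, respectively. Both are nonincreasing, and $e\ge e'$.

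For a finite-dimensional signal with finite second moment, $\frac d{d\rho}I(f;X_\rho)=e(\rho)/2$ by [5]. Applying this identity also conditionally on $Z'$, we obtain

$$(1-\tau^2)\big(e(1)-e'(\tau^2)\big)\le\int_0^1(e-e')\,d\rho=2I(f;X_1)-2I(f;X_1\mid Z')=2I(Z';X_1)\le2I(f;Z').$$

It remains to note that $e(1)=\mathcal B(f)$ and $\mathcal B(g\mid Z)\ge\tau^2e'(\tau^2)$. $\square$

**Lemma 2.6.** *Let $\varepsilon>0$ and $|s|<1$. There is a continuous random function $g$ on an interval of some length $T'$ that vanishes at the endpoints and has two properties. First, $\mathcal B(g)\ge T'(c_\beta(s)-\varepsilon)$. Second, if $\tilde g$ is obtained by placing finitely many realizations of $g$ side by side and extending by zero, then $sx+\tilde g(x)$ has $\beta$-Hölder constant at most 1 on $\mathbb R$.*

*Proof. The case $\beta<1$.* Fix $\tau<1$. Take integers $n$ and $S$ so large that $4S^{-\beta/2}\le1$ and

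$$\tau'=\tau\big(1+2S^{-(1-\beta)/2}+4/n\big)<1.$$

Let $T$ be a multiple of $S^n$, and take $f$ from Lemma 2.4(b). Put $Z=(\lfloor f(kS)\rfloor)_{0\le k\le T/S}$. It has at most $M=(2T+2)(2S+3)^{T/S}$ values.

For $1\le j\le n$, let $f_j$ interpolate $\lfloor f\rfloor$ linearly between the multiples of $S^j$. Then $f_j$ is determined by $Z$, $|f_j'|\le2S^{j(\beta-1)}$, and $|f-f_j|\le2S^{j\beta}$. An increment of $f-f_j$ over a distance $r$, divided by $r^\beta$, is therefore at most

$$\min\{1+2(r/S^j)^{1-\beta},\ 4(S^j/r)^\beta\}.$$

This never exceeds 4. It is at most $1+2S^{-(1-\beta)/2}$ unless $S^{j-1/2}<r<S^{j+1/2}$, which happens for at most one $j$. Hence

$$g=\tau\Big(f-\frac1n\sum_jf_j\Big)$$

has Hölder constant at most $\tau'$ on $[0,T]$. Moreover, $|g|\le2S^{n\beta}$ and $g(0),g(T)\in[0,1]$.

Extend $g$ linearly to zero over a length $\ell$ on each side. Here $\ell\ge r_0=4^{1/\beta}S^n$ is chosen, independently of $T$, so that $\tau'+r_0^{1-\beta}/\ell\le1$.

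Consider an increment of $\tilde g$ over an interval of length $r$. If $r\ge r_0$, it is at most $4S^{n\beta}\le r^\beta$. If $r<r_0$, the interval meets at most one copy of $[0,T]$, and the increment is at most $\tau'r^\beta+r/\ell\le r^\beta$.

Lemma 2.5 with $\mathcal E=2\ell$ gives

$$\liminf_{T\to\infty}\frac{\mathcal B(g)}{T+2\ell}\ge\tau^2\Big(c_\beta(0)-\frac{2\ln(2S+3)}{S(1-\tau^2)}\Big).$$

Choose $\tau$ close to 1, then $S$ large, and then $T$ large.

*The case $\beta=1$.* Take $f$ from Lemma 2.4(b), and put $Z=(Z_0,Z_1)=(\lfloor f(0)\rfloor,\lfloor f(T)\rfloor)$. Extend $f$ linearly to $[-1,T+1]$ with end values $Z_0$ and $Z_1$, and let $g_0=\tau(f-Z_0)$. This function is 1-Lipschitz. Lemma 2.5 with $M=(2T+2)^2$ and $\mathcal E=2$ gives

$$\mathcal B(g_0\mid Z)\ge\tau^2Tc_1(s)-O(\ln T)$$

as $T\to\infty$ with $\tau$ fixed.

For each value $z$ of $Z$, take $\lfloor n\mathsf P\{Z=z\}\rfloor$ copies of $g_0$ conditioned on $Z=z$, all independent. Join them continuously in a fixed order. The vertical shifts needed for this are nonrandom, so the Bayes risks add. As $n\to\infty$, the resulting function has

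- a domain of length $n(T+2)+O(1)$;
- Bayes risk $n\mathcal B(g_0\mid Z)+O(1)$;
- a nonrandom total increment $n\tau\mathsf E(Z_1-Z_0)+O(1)$.

Since $|\mathsf E(Z_1-Z_0)-sT|\le1$, the increment differs from $s$ times the length by at most $n((1-\tau)T+3)+O(1)$. Append a segment of slope $\pm1$ that makes the mean slope exactly $s$. Its length is at most this discrepancy divided by $1-|s|$. Subtracting the linear function of slope $s$ gives $g$. Choose $\tau$ close to 1, then $T$ large, and then $n$ large. $\square$

*Proof of Theorem 2.1.* Regard $\mathbb 1\{\xi_j<\cdot\}$ as an element of $L_2(\pi)$, and put $e_j=\mathbb 1\{\xi_j<\cdot\}-F_{t_j}$. Project the data onto $W_l$ in the time variable, with respect to $\langle\cdot,\cdot\rangle_N$. By (2), this gives

$$\mathbf M=u_l\otimes G_2+\mathbf E,$$

where $u_l$ and $\mathbf E$ are the projections of $u$ and of $(e_j)$. We treat $\mathbf M$ and $\mathbf E$ as operators from $L_2(\pi)$ to $W_l$, with the Hilbert–Schmidt norm. By definition, $u_N^*$ is a leading left singular vector of $\mathbf M$.

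Let bin $k$ contain $N_k$ design points. Let $\bar e_k$ be the average of $e_j$ over this bin, and let $\bar e$ be the overall average. Then

$$N\|\mathbf E\|^2=\sum_{k\le l}N_k\|\bar e_k\|^2-N\|\bar e\|^2.$$

The terms of the sum are independent and have means at most $1/4$. They, and the last term, have bounded moments of each order, by Jensen's inequality in $x$ and Hoeffding's inequality. By (5), Markov's inequality, and the Borel–Cantelli lemma, $\|\mathbf E\|^2=O(l/N)$ almost surely.

Put $y_0=G_2/C_\pi$, so that $\langle e_j,y_0\rangle=\psi_\pi(\xi_j)-\mathsf E\psi_\pi(\xi_j)$. The same argument applied to these bounded scalar variables, together with Hoeffding's inequality, gives almost surely

$$(10)\qquad\|\mathbf Ey_0\|_N^2=(1+o(1))\frac lN\int V_\pi,\qquad\langle\mathbf Ey_0,u_l\rangle_N=o(\sqrt{l/N}).$$

Let $y=\mathbf M^*u_N^*$. Then $u_N^*\otimes y$ is a best rank-one approximation of $\mathbf M$, so

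$$\|u_N^*\otimes y-u_l\otimes G_2\|\le2\|\mathbf E\|\to0.$$

Since $\|u_l\|_N\to1$, it follows that $y'=y/\langle y,G_2\rangle\to y_0$. The estimator $u_N^*$ is proportional to $\mathbf My'=u_l+\mathbf Ey'$. Both relations in (10) remain true with $y'$ in place of $y_0$.

By orthogonality,

$$\|u_l+\mathbf Ey'-u\|_N^2=\|u-u_l\|_N^2+\|\mathbf Ey'\|_N^2.$$

Since $\|u\|_N^2=1+O(N^{-\beta})$, we also have

$$\|u_l+\mathbf Ey'\|_N^2=1-\|u-u_l\|_N^2+o(\sqrt{l/N})+O(N^{-\beta}).$$

Normalization therefore changes $u_l+\mathbf Ey'$ by $o(\|u-u_l\|_N+\sqrt{l/N})+O(N^{-\beta})$.

Finally, $\|u-u_l\|_N=\min_{f\in U_l}\|u-f\|_N+O(N^{-\beta})$, because $\langle u,1\rangle_N=O(N^{-\beta})$. Lemma 2.1(a) now yields (4) for both distances. The stated rates follow from $b_l\le Ll^{-\beta}$. $\square$

*Proof of Theorem 2.2.* We prove that, under the assumptions of Lemma 2.3, for every $\varepsilon>0$,

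$$(11)\qquad\mathsf P\{N^\gamma D_2^2(\hat u_N,u)>\mathcal C(w_0)+\varepsilon\}=O(N^{-2}).$$

For $w=w_0$, the theorem then follows from the Borel–Cantelli lemma and Lemma 2.1(a).

We condition on a pilot sample in $\Omega_N$. All estimates below are uniform in this sample and in $m$. Fix $\varepsilon,\delta>0$, and put $V_m=V_0(m/K)$. We first exhibit a good candidate on each $I_m$.

*Intervals with $V_m<\delta$.* Take the ordinary histogram with bin length $h\sim(\delta/N)^{1-\gamma}$. By Lemma 2.3, its mean square distance from $u^\dagger$ in $L_2(I_m)$ is at most

$$(1+o(1))K^{-1}\big(L^2h^{2\beta}+\delta/(Nh)\big)=K^{-1}(L^2+1+o(1))(\delta/N)^\gamma.$$

*Intervals with $V_m\ge\delta$.* If $\beta=1$, let $s_m$ be the mean slope of $\operatorname{sign}(\kappa)u/L$ on $I_m$. Otherwise let $s_m=0$. Take the triple $(T,\lambda,\phi)$ of Lemma 2.4(c) for $s_m$. Choose $l$ so that

$$h=\frac1{KlT}\sim\Big(\frac{V_m}{NL^2}\Big)^{1-\gamma},\qquad\text{and put}\quad\mu=\sqrt{\frac{V_m}{Nh}}\sim Lh^\beta.$$

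We have $\Psi_{\phi,\mu}=\Psi_{\phi',z}$, where $z=\sqrt{Kl/N}$ and $\phi'(y)=\sqrt{V_mT}\,\phi(y/\sqrt{V_mT})$. These maps $\phi'$ range over a set that is compact in the uniform norm. Each of them is therefore within $o(1)$ of some $\phi_k$ with $k\le K$. Replacing $\phi'$ by $\phi_k$ changes the estimate uniformly by $o(N^{-\gamma/2})$, so it suffices to study $\Psi_{\phi,\mu}$.

For a block $B$ with left endpoint $t_B$, let $f_B(x)$ be $\mu^{-1}u^\dagger(t_B+hx)$ minus its mean over $[0,T]$. Its Hölder constant is at most $1+o(1)$. Along any sequence of blocks, we may pass to a subsequence on which the triple is fixed, $s_m$ converges, and $f_B\to f\in\Sigma_T$ uniformly.

Divide the bin averages by $\mu$ and subtract the same mean. Each bin contains $(1+o(1))NhT/n$ training points, and $K^4/\sqrt N=o(\mu)$. By Lemma 2.3, the resulting variables are independent, their means tend to the bin averages of $f$, and their variances tend to $n/T$. Their centered summands are $O(K/\sqrt{Nh})=o(1)$. Thus they converge in distribution to the vector $y$ of Lemma 2.4(c), and their moments of each order are bounded.

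The rule commutes with the addition of constants, and its loss is a continuous function of quadratic growth. So (9) shows that the expected squared error on $B$ is at most

$$\mu^2h\big[T(c_\beta(s_m)+\varepsilon)+\lambda(\Delta f_B-s_mT)+o(1)\big],$$

uniformly in $B$. If $\beta=1$, the increments telescope:

$$h\sum_B(\Delta f_B-s_mT)=\frac{s_m}K\Big(\frac{Lh}{|\kappa|\mu}-1\Big)=o(1/K).$$

For every $\beta$, the expected squared error on $I_m$ is therefore at most

$$K^{-1}L^{2-2\gamma}(V_m/N)^\gamma\big(c_\beta(s_m)+\varepsilon+o(1)\big).$$

*Summation.* We claim that

$$\limsup_N L^{2-2\gamma}K^{-1}\sum_mc_\beta(s_m)V_m^\gamma\le\mathcal C(w_0).$$

For $\beta<1$ this is the convergence of Riemann sums. For $\beta=1$, fix a dyadic partition of $[0,1]$. On each of its intervals, bound $V_m$ by the maximum of $V_0$, and apply Jensen's inequality to the even concave function $c_1$. The mean slope of $u$ on such an interval tends to that of $\mathcal S(w_0)$. Refining the partition proves the claim, by Lebesgue's differentiation theorem and the continuity of $c_1$.

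Let $f^\circ$ be the function made up of the chosen candidates. It has $O(N^{1-\gamma})$ blocks. The squared errors on the blocks, multiplied by $N$, are independent and have bounded moments of each order. Since $\varepsilon$ and $\delta$ are arbitrary, (5) shows that for each $\varepsilon'>0$ the candidates can be chosen so that

$$(12)\qquad\mathsf P\{N^\gamma\|f^\circ-u^\dagger\|_2^2>\mathcal C(w_0)+\varepsilon'\}=O(N^{-2}).$$

*Selection.* Condition also on the training sample, and put $\bar{\mathcal Y}=\mathsf E\mathcal Y$. By Lemma 2.3,

$$\|\bar{\mathcal Y}-u^\dagger\|_\infty=O\big((K/N)^\beta+K^4/\sqrt N\big)=o(N^{-\gamma/2}).$$

The steps of $\mathcal Y$ have length at most $2K/N$, and their heights are independent and bounded by $K$. Put $x=K^3/\sqrt N$. For fixed $g$, Hoeffding's inequality gives

$$\mathsf P\{|\langle\mathcal Y-\bar{\mathcal Y},g\rangle|>x\|g\|_2\}\le2e^{-K^3/4}.$$

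Apply this to all differences of two candidates on the same $I_m$. There are at most $KN^2$ of them. Outside an event of probability $O(N^{-2})$, the definition of $\hat f$ gives, in every $L_2(I_m)$,

$$\|\hat f-\bar{\mathcal Y}\|^2-\|f^\circ-\bar{\mathcal Y}\|^2\le2\langle\mathcal Y-\bar{\mathcal Y},\hat f-f^\circ\rangle\le2x\big(\|\hat f-\bar{\mathcal Y}\|+\|f^\circ-\bar{\mathcal Y}\|\big).$$

Hence $\|\hat f-\bar{\mathcal Y}\|\le\|f^\circ-\bar{\mathcal Y}\|+2x$ on each $I_m$. Since $x\sqrt K=o(N^{-\gamma/2})$, relation (12) holds for $\hat f$ as well, for every $\varepsilon'>0$.

Finally, $\mathcal S(u^\dagger)=\pm u$, and the centered $u^\dagger$ has norm $1/|\kappa|\to1$. Centering is a contraction, and in a Hilbert space

$$\Big\|\frac f{\|f\|}-\frac g{\|g\|}\Big\|^2\le\frac{\|f-g\|^2}{\|f\|\,\|g\|}.$$

This proves (11). $\square$

*Proof of Theorem 2.3.* Lemmas 2.2 and 2.4(a) give $0<\mathcal C(w_0)<\infty$. Relation (11) holds along every sequence of concentration functions that tends uniformly to $w_0$ and has shapes in $\Sigma(\beta,L)$. Since $D_2^2(\hat u_N,u)\le2$, a diagonal argument shows that the second limit in the theorem is at most $\mathcal C(w_0)$. It remains to prove the lower bound for each fixed $r>0$.

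*Reduction.* Interpolate $w_0$ linearly on a fine dyadic grid, and shrink the result slightly toward its mean. By Lemma 2.1(b), the shape still has Hölder constant less than $L$. The value of $\mathcal C$ changes arbitrarily little, because $v$ and $c_1$ are continuous and, for $\beta=1$, the derivatives of the interpolants converge almost everywhere. After decreasing $r$, we may thus assume that $w_0$ is piecewise linear with values in $(0,1)$. Let $u_0,a_0,V_0,G_2$, and $F_t$ correspond to $w_0$.

*The prior.* Fix $L'\in(L_0,L)$, $\varepsilon>0$, and a partition of $[0,1]$ into intervals $Q$ on which $u_0$ is linear. Put

$$V_Q=\min_QV_0>0,\qquad h_Q=\big(V_Q/(NL'^2)\big)^{1-\gamma},\qquad\mu_Q=L'h_Q^\beta.$$

Then $Nh_Q\mu_Q^2=V_Q$. Let $s_Q=u_0'/L'$ on $Q$ if $\beta=1$, and let $s_Q=0$ otherwise. Take $g$ on $[0,T']$ from Lemma 2.6 for $s_Q$.

Leave margins of length $r_N=N^{-(1-\gamma)/2}$ at both ends of $Q$. Fill the rest with as many adjacent blocks $B$ of length $T'h_Q$ as possible. On them, let $g_N(t)=\mu_Qg_B((t-t_B)/h_Q)$, where $t_B$ is the left endpoint of $B$ and the $g_B$ are independent copies of $g$. Put $g_N=0$ elsewhere, and set $w=w_0+g_N/a_0$. Then $\|g_N\|_\infty=O(N^{-\gamma/2})$ and $u=\mathcal S(u_0+g_N)$.

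The Hölder constant of $u_0+g_N$ is at most $L'+o(1)$. For $\beta=1$ this is immediate from Lemma 2.6. For $\beta<1$, consider two ranges of the distance $\rho$.

- If $\rho\le r_N$, the increment of $g_N$ is at most $L'\rho^\beta$, and that of $u_0$ is $O(\rho)=o(\rho^\beta)$.
- If $\rho>r_N$, the increment of $u_0$ is at most $L_0\rho^\beta$, and that of $g_N$ is $O(r_N^{2\beta})=o(\rho^\beta)$.

Hence every realization of $w$ belongs to $\mathcal W_r$ for large $N$.

*The Bayes risk for $g_N$.* The blocks are independent, so their Bayes risks add. On one block, the likelihood ratio of a realization $g$ against $w_0$ is

$$\Lambda_g=\prod_{t_j\in B}\big(1+\mu_Qg(x_j)\zeta_j\big),\qquad x_j=\frac{t_j-t_B}{h_Q},\quad\zeta_j=\frac{dG_2}{dF_{t_j}}(\xi_j).$$

Under $w_0$, the $\zeta_j$ are independent, uniformly bounded, and centered, with variances $1/V_0(t_j)$. Consider a sequence of blocks in $Q$ with $t_B\to t$. Expand the logarithm to second order and apply the central limit theorem. The finite vector $(\Lambda_g)$ converges in distribution to the vector of likelihood ratios in white noise of variance $V_0(t)/V_Q\ge1$.

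Let $\Pi$ be the law of $g$. The Bayes risk on the block, divided by $\mu_Q^2h_Q$, equals

$$\mathsf E_{w_0}\min_f\sum_g\Pi(g)\Lambda_g\|f-g\|^2.$$

The integrand is a nonnegative continuous function of $(\Lambda_g)$. By Fatou's lemma, the lower limit of this expectation is at least the Bayes risk in the limiting model. That risk is at least $\mathcal B(g)$, since the noise variance is at least 1.

The sequence of blocks was arbitrary, so the bound is uniform. The Bayes risk for $g_N$ is therefore at least

$$(13)\qquad N^{-\gamma}\Big(L'^{\,2-2\gamma}\sum_Q|Q|\,V_Q^\gamma\big(c_\beta(s_Q)-\varepsilon\big)+o(1)\Big).$$

*Passage to the shape.* Let $\Pr$ be the orthogonal projection onto the span of $1$ and $u_0$. Then, in $L_2$,

$$u=u_0+g_N-\Pr g_N+O(N^{-\gamma}).$$

By the independence of the blocks, $\mathsf E\|\Pr g_N-\mathsf E\Pr g_N\|_2^2=O(1/N)$.

All realizations of $u$ lie in a ball of radius $O(N^{-\gamma/2})$ about $u_0$. Given an estimator $\tilde u$, change its sign so that $\langle\tilde u,u_0\rangle\ge0$, and let $\check u$ be its projection onto this ball. We have $\|\check u-u\|_2\le\|\tilde u-u\|_2$. Also $\|\tilde u+u\|_2\ge\langle u,u_0\rangle\to1$. So $\|\check u-u\|_2\le D_2(\tilde u,u)$ for large $N$.

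Thus $\check u-u_0+\mathsf E\Pr g_N$ estimates $g_N$ with root mean square Bayes error at most

$$\big(\mathsf ED_2^2(\tilde u,u)\big)^{1/2}+o(N^{-\gamma/2}).$$

Consequently, (13) also bounds the minimax risk for the shape from below. To finish, let $\varepsilon\to0$, refine the partition, and let $L'\to L$. $\square$

## 3. THE BEHAVIOR OF THE ESTIMATORS IN EXAMPLES

We first take the two examples of [10], where $w(t)=4(t-\frac12)^2$ and $a^2=45/4$. In both, $G$ is uniform on $[0,1]$. In Example A, $H$ is uniform on $[\frac14,\frac34]$ and $\pi$ is uniform on $[0,1]$. In Example B, $H$ is uniform on $[1,2]$ and $\pi$ is uniform on $[0,2]$. Direct integration gives the following values.

| Example | $V/a^2$ | $V_\pi/a^2$ | $\int V$ | $\int V_\pi$ |
|---|---|---|---|---|
| A | $w(2-w)$ | $w(2-w)+1/5$ | $21/4$ | $15/2$ |
| B | $w(1-w)$ | $w(1-w)+1/20$ | $3/2$ | $33/16$ |

The next table compares the main term of (4) with the average errors reported in [10] for $N=2100$. We ran no new simulations.

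| Number of bins | 5 | 10 | 15 | 20 |
|---|---|---|---|---|
| A, formula (4) | 0.460 | 0.292 | 0.275 | 0.290 |
| A, reported in [10] | 0.466 | 0.282 | 0.255 | 0.284 |
| B, formula (4) | 0.446 | 0.244 | 0.192 | 0.179 |
| B, reported in [10] | 0.454 | 0.240 | 0.184 | 0.175 |

The gap between $V_\pi$ and $V$ can be arbitrarily large. Keep $w$, and divide $[0,1]$ into $2k$ equal intervals. Let $G$ be uniform on the odd intervals, $H$ uniform on the even ones, and $\pi$ uniform on $[0,1]$. Then $\psi_\pi$ is distributed as the statistic of Example B plus $3/2$ times an independent uniform variable on $\{0,\dots,k-1\}$. Hence

$$V=a^2w(1-w),\qquad V_\pi=V+a^2\Big(\frac1{20}+\frac{3(k^2-1)}{16}\Big).$$

Here $b_l^2\sim5/l^2$. By (4), the squared error of $u_N^*$ with the best number of bins is asymptotic to $\frac32\,10^{1/3}(\int V_\pi)^{2/3}N^{-2/3}$. This constant grows like $k^{4/3}$, whereas the bound $\mathcal C(w)$ for $\hat u_N$ does not depend on $k$.

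## 4. CONCLUDING REMARKS

For Hölder shapes of order $\beta\le1$ and fixed components $G\ne H$, the optimal rate is $N^{-\beta/(2\beta+1)}$. The projection estimator attains it when $\pi$ separates the components and the number of bins is matched to $\beta$. The estimator $\hat u_N$ needs neither condition. At shapes strictly inside the Hölder class, it also attains the local minimax constant of the problem with known components. For $\beta=1$ this constant depends on the slope of the shape, since $c_1(0)>0=c_1(\pm1)$.

We have no closed form for $c_\beta$, and the dense sequence $\phi_k$ is a theoretical device. One may keep only the ordinary histograms ($k=1$) in Step 2. Then (9) holds with $T=2$, $\lambda=0$, and 1 in place of $c_\beta(s)$, and the proof of Theorem 2.2 gives the explicit almost sure bound

$$\limsup_{N\to\infty}N^\gamma D^2(\hat u_N,u)\le L^{2-2\gamma}\int_0^1V(t)^\gamma\,dt.$$

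All the results are asymptotic, and we do not claim uniformity over the pairs $(G,H)$.
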